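# REDUCED-RANK MODEL-BASED CLUSTERING WITH AN UNKNOWN BACKGROUND DISTRIBUTION: OPTIMAL ESTIMATION AND VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced-rank clustering models a row-sparse projection of the data by a Gaussian mixture. Its existing theory concerns a local minimizer in fixed dimension, while the known optimal rates for sparse mixtures rely on a model for the whole data vector. We obtain optimal guarantees when the part of the data not explained by the projection has an unknown sub-Gaussian distribution. With $n$ observations, $p$ variables and $s$ informative ones, all parameters are estimated at the minimax rate $\sqrt{s\log(ep/s)/n}$. The informative variables are recovered exactly once their loadings exceed the optimal order $\sqrt{\log p/n}$. The clusters may overlap and have unequal covariances, no initial value is required, and the rank, the number of clusters and $s$ are unknown. The method uses complex zeros of the moment generating function to turn clustering into an exact sparse linear regression. A counter example shows that the projected likelihood originally proposed for this model is inconsistent.

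*Mathematics subject classification:* 62H30, 62C20.

*Key words:* Clustering, Gaussian mixture model, Reduced-rank model, Minimax rate, Variable selection.

## 1. Introduction

When many variables are recorded, clusters are often visible only in a few linear combinations of a few of them. Yang, Wang and Ma [21] express this by assuming that $B^TX$ is a Gaussian mixture for a row-sparse $p\times r$ matrix $B$. Their main theorems state that, for fixed $p$ and given $r$ and number of clusters $K$, some local minimizer of a penalized projected likelihood is $\sqrt n$-consistent and selects the correct variables. An attraction of the model is that the remaining directions need not be Gaussian.

High-dimensional guarantees are available mainly when the whole vector is a Gaussian mixture. For two components with an unknown common covariance, [2] recovers discriminant coefficients larger than the order $s(\log p/n)^{1/6}$, and [19] studies detection and selection for a sparse mean difference. The CHIME procedure [7] attains the optimal rate $\sqrt{s\log p/n}$ for the discriminant vector, given a common covariance, sufficient separation and a good initial value. Sparse means are treated in [22] and [16], and an unknown common covariance without sparsity in [6]. The last two papers allow components to merge, which we do not. Normality is relaxed in other directions by elliptical [9] and latent semiparametric [24] mixtures. Among related projection problems, non-Gaussian component analysis [5] requires a Gaussian remainder, and the minimax theory of independent component analysis [1] requires all components to be independent and does not use sparsity.

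Here the residual of $X$ on $B^TX$, called the background, is assumed to be independent of the mixture and to contain no further mixture factor. Its law is otherwise unknown, apart from tail and eigenvalue bounds. We prove nonasymptotic estimation and selection results for $n\gtrsim s\log(ep/s)$, with matching lower bounds. Thus an unknown background costs only a constant factor. To our knowledge, neither rate has previously been obtained in this generality.

The main device is a response $Y$, defined by a contour integral, whose population regression on $X$ has exactly the column space of $B$. It needs a pilot estimate of only constant accuracy, and the pilot error leaves no bias. The device has precedents. Non-Gaussianity yields moments with higher-order orthogonality in partially linear models [12, 14], and [20] observes that complex zeros of a characteristic function yield functions whose expectation vanishes under every shift. Our use of such zeros is to recover a sparse subspace of any fixed dimension without locating the zeros or knowing their multiplicities.

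Section 2 describes the model and the estimator, and Section 3 the choice of the rank and the pilot. Section 4 states the theorems. Section 5 gives examples, and Section 6 concludes. Proofs are in Appendix A. Appendix B shows that Theorem 4.1 of [21] fails as stated, so that a different estimator is needed.

## 2. Reduced-rank Model-based Clustering

We observe $n$ independent copies of $X\in\mathbb R^p$ and split them into three parts of size $\lfloor n/3\rfloor$. The symbols $\mathbb E_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical mean, norm and inner product on the part in use. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_r$ for the $r$-th singular value, $B_j$ for the $j$-th row of $B$, and $\|\cdot\|_0$ for the number of nonzero rows. Characteristic functions are denoted by $\varphi$ and moment generating functions by $M$. Finally, $H(m)=m\log(ep/m)$ with $H(0)=0$. This function is increasing and subadditive on $[0,p]$.

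### 2.1. Reduced-rank Gaussian mixture model with a background

Let $Z$ be the unobserved label and let $B^TB=\mathbf I_r$. As in [21], assume

$$U=B^TX,\qquad \mathbb P(Z=k)=\pi_k,\qquad U\mid Z=k\sim N_r(\mu_k,\Sigma_k),\quad k=1,\dots,K. \tag{2.1}$$

This alone does not determine $B$, since every projection of a Gaussian mixture is again one. Put $\Sigma=\mathrm{Cov}(X)$, $\Psi=\mathrm{Cov}(U)$ and $A=\Sigma B\Psi^{-1}$. We require that the *background*

$$W=X-AU\quad\text{is independent of }(U,Z). \tag{2.2}$$

This is a projection version of the regression model of [17], with no parametric law for the errors. Every variable may be correlated with $U$, but the posterior of $Z$ depends only on the variables in $\mathcal A=\{j:B_j\ne0\}$. Let $s=|\mathcal A|$. With $P=BA^T$ and $Q=\mathbf I-P$, we have $P^2=P$, $QB=0$ and $W=Q^TX$.

Write $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$, and use the same letter for the law of $U$. Call $\theta$ *regular* if its weights are positive, its components are nondegenerate and distinct, and there is no $b\ne0$ for which $(b^T\mu_k,\Sigma_kb)$ is the same for all $k$. The last condition says that no direction is redundant: for such a $b$, the variable $b^TU$ is Gaussian and can be moved into the background. In particular, every $p$-variate mixture of $K\ge2$ distinct nondegenerate Gaussians satisfies (2.1)–(2.2) with $\theta$ regular and $W$ Gaussian.

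The procedure uses a family $\mathcal F$ of regular mixtures, with various $K$ and $r$, and an upper bound $\bar s\le p$ on $s$.

### 2.2. Contour responses

Let $V$ be a $p\times r$ pilot matrix with orthonormal columns. On the second part of the sample, put

$$\widehat M(z)=\mathbb E_n\exp(z^TV^TX),\qquad z\in\mathbb C^r.$$

A *circle* is a map $\gamma(\zeta)=a+\zeta b$ on $|\zeta|=1$, with $a,b\in\mathbb R^r$. Fix a finite set $\mathcal G_r$ of circles and a threshold $\tau>0$, and keep $\widehat{\mathcal G}=\{\gamma\in\mathcal G_r:\min_\gamma|\widehat M|\ge\tau\}$. For each observation define

$$\widehat Y_\gamma=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\exp\{\gamma(\zeta)^TV^TX\}}{\widehat M(\gamma(\zeta))}\,d\zeta,\qquad\gamma\in\widehat{\mathcal G}. \tag{2.3}$$

These numbers are real by conjugate symmetry, and they form a vector $\widehat Y$ of bounded length. Let $Y_\gamma$ be the same integral with $M=M_{V^TX}$ in place of $\widehat M$.

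Conditioning $Y_\gamma$ on $W$ cancels the mixture factor of $M$ and leaves a holomorphic integrand, so that $\mathbb E(Y_\gamma\mid W)=0$. In contrast, the covariance of $Y_\gamma$ with a suitable linear function of $U$ counts the zeros of $M$ inside the circle. Lemma A.3 makes both statements precise.

### 2.3. Penalized regression

We solve

$$(\widehat\beta_0,\widehat\beta)\in\operatorname*{argmin}_{\beta_0,\ \|\beta\|_0\le\bar s}\ \|\widehat Y-\beta_0-\beta^TX\|_n^2+\mathrm{pen}(\|\beta\|_0), \tag{2.4}$$

with the penalties specified in Section 4.

**Algorithm 2.1.**

1. From the first part, compute the rank $\hat r$ and the pilot $V$ as in Section 3.
2. From the second part, compute (2.3) and (2.4). Let $\widehat B$ consist of the $\hat r$ leading left singular vectors of $\widehat\beta$.
3. With $\widehat\varphi$ the empirical characteristic function of the third part, let $\widehat\theta$ minimize $\sup_{\|x\|\le1}|\widehat\varphi(\widehat Bx)-\varphi_{\theta'}(x)|$ over the $\hat r$-dimensional $\theta'\in\mathcal F$.

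The output is $\widehat\Theta=(\widehat B,\widehat\theta)$, the number $\widehat K$ of components of $\widehat\theta$, and $\widehat{\mathcal A}=\{j:\widehat B_j\ne0\}$. If a step is undefined, a fixed default is returned. The theorems hold for every measurable way of breaking ties.

## 3. Discrepancy-Based Selection of the Rank and the Pilot

Condition (2.2) gives

$$\varphi_X(v)=\varphi_\theta(A^Tv)\,\varphi_X(Qv). \tag{3.1}$$

As in characteristic-function methods for independent components [8], we measure how far a candidate is from such a factorization.

Let $\Omega$ be the set of triples $\omega=(B',A',\theta')$ in which $\theta'\in\mathcal F$ has some dimension $r'$, and the $p\times r'$ matrices $B',A'$ satisfy

$$B'^TB'=B'^TA'=\mathbf I_{r'},\qquad\|B'\|_0\le\bar s,\qquad\|A'\|\le\kappa^2.$$

Here $\kappa$ is the constant in Assumption 2 below. With $Q'=\mathbf I-B'A'^T$, define

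$$\Delta_m(\varphi,\omega)=\sup_{\|v\|\le1,\ \|v\|_0\le m}\big|\varphi(v)-\varphi_{\theta'}(A'^Tv)\,\varphi(Q'v)\big|. \tag{3.2}$$

Let $\widehat\varphi$ now be computed from the first part. Among the candidates with $\Delta_{3\bar s}(\widehat\varphi,\omega)\le\delta$, take one of largest dimension, and set $\hat r=r'$ and $V=B'$.

Although $A'$ may be dense, (3.2) evaluates $\widehat\varphi$ only at sparse vectors. This is why the criterion works when $p$ is much larger than $n$.

## 4. Nonasymptotic Theory

Let $\mathcal T$ be the set of parameters obtained from $(B,\theta)$ by an orthogonal transformation of $U$ and a relabeling. The loss is $d(\widehat\Theta,\mathcal T)=\inf_{\Theta\in\mathcal T}\|\widehat\Theta-\Theta\|$, with parameters written as vectors, as in [21]. It is set to $1$ if $(\widehat K,\hat r)\ne(K,r)$.

A *factor* of a mixture $U$ is the law of $N^TU$, where $N$ has orthonormal columns and $N^TU$ is independent of the space of linear functions of $U$ uncorrelated with it. Orthogonal transformations of $U$ are factors. We use three assumptions.

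**Assumption 1.** The family $\mathcal F$ contains $\theta$, consists of regular mixtures, and contains the factors of its members. It involves finitely many pairs $(K,r)$, with a compact parameter set for each.

**Assumption 2.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\mathbb E\exp\{(v^TX)^2/\kappa^2\}\le2$ for all unit vectors $v$.

**Assumption 3.** There is $\eta>0$ such that $\Delta_{\bar s}(\varphi_W,\omega)\ge\eta$ for all $\omega\in\Omega$.

Assumption 1 permits any fixed amount of overlap between clusters. Assumption 3 says that the background does not itself fit the model. Some such condition is necessary, since otherwise the data could carry a second, independent clustering. It always holds for Gaussian $W$; see Section 5.

Constants $c,C$, with or without subscripts, depend only on $(\mathcal F,\kappa,\eta)$. The same is true of the tuning quantities $\mathcal G_r,\tau,\delta$, which are fixed in Appendix A.

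**Theorem 4.1.** *(Optimal estimation) Under Assumptions 1–3, there are $c_0,C_1,C$ with the following property. Suppose $s\le\bar s$ and $H(\bar s)\le c_0n$, and take $\mathrm{pen}(m)=C_1H(m)/n$. Then for $1\le t\le c_0n$, with probability at least $1-Ct^{-2}$,*

$$\widehat K=K,\qquad\hat r=r,\qquad d^2(\widehat\Theta,\mathcal T)\le C\,\frac{s\log(ep/s)+t}{n}.$$

*Consequently $\mathbb E\,d^2(\widehat\Theta,\mathcal T)\le Cs\log(ep/s)/n$.*

The rate involves $s$ rather than $\bar s$, and $\log p$ may be as large as a constant multiple of $n$. The form of the penalty is that of [4]. The bound transfers to the clustering of a new observation.

**Corollary 4.1.** *(Clustering accuracy) On the event of Theorem 4.1, after relabeling, the plug-in posterior probabilities have mean squared error at most $C\{H(s)+t\}/n$. If the $\Sigma_k$ are equal, the misclustering probability of the plug-in rule exceeds the Bayes error by at most $C\{H(s)+t\}/n$.*

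A linear penalty gives exact selection.

**Theorem 4.2.** *(Exact variable selection) Under the assumptions of Theorem 4.1, take instead $\mathrm{pen}(m)=\lambda_nm/n$. There are $C_2,C_3$ such that, if*

$$\lambda_n\ge C_2\log(ep)\qquad\text{and}\qquad\min_{j\in\mathcal A}\|B_j\|^2\ge C_3\lambda_n/n,$$

*then $\mathbb P(\widehat{\mathcal A}=\mathcal A,\ \widehat K=K,\ \hat r=r)\ge1-C\lambda_n^{-2}$. Moreover, for $1\le t\le c_0n$, the oracle bound $d^2(\widehat\Theta,\mathcal T)\le C(s+t)/n$ holds with probability at least $1-C\lambda_n^{-2}-Ct^{-2}$.*

There is no incoherence condition and no restriction of the type $s^2\ll n$. For a fixed distribution, any $\lambda_n\to\infty$ with $\lambda_n/n\to0$ gives $\sqrt n$-consistency and selection consistency, the two conclusions sought in [21].

Both theorems are optimal up to constants, even when the mixture is known and the background is white. Fix $\theta\in\mathcal F$ of dimension $r$. Let $\mathcal P_s$ consist of the laws of $X=BU+(\mathbf I-BB^T)\varepsilon$, where $U\sim\theta$ and $\varepsilon\sim N_p(0,\mathbf I)$ are independent and $\|B\|_0\le s$. These laws satisfy Assumptions 1–3 for some $\kappa,\eta$ depending only on $\mathcal F$.

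**Theorem 4.3.** *(Lower bounds)*

*(a) If $r<s\le p$, every estimator satisfies $\sup_{\mathcal P_s}\mathbb E\,d^2(\widehat\Theta,\mathcal T)\ge c\min\{1,H(s)/n\}$.*

*(b) If $r<s\le p/2$ and $s\log p\le n$, every selector has $\mathbb P(\widehat{\mathcal A}\ne\mathcal A)\ge1/10$ under some law in $\mathcal P_s$ with $|\mathcal A|=s$ and $\min_{j\in\mathcal A}\|B_j\|^2\ge c\log p/n$.*

Finally, given a rough pilot, the only optimization needed in $p$ dimensions is convex. Fix $\rho\in(0,1/2]$, and let $\epsilon$ be the constant of Lemma A.3. Call a $p\times r$ matrix $V$ with orthonormal columns *admissible* if

$$\text{either}\quad\|QV\|\le\epsilon,\qquad\text{or}\quad W\text{ is Gaussian and }\sigma_r(A^TV)\ge\rho. \tag{4.1}$$

Theorems 4.1 and 4.2 use $\rho=1/2$. In the next theorem the constants and tuning quantities may depend on $\rho$.

**Theorem 4.4.** *(One convex step) Suppose Assumptions 1 and 2 hold, $H(s)\le c_0n$ and $1\le t\le c_0n$. Replace Step 1 by an admissible $V$ independent of the last two parts of the sample. In (2.4), drop the constraint and use the group Lasso penalty [23]*

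$$C_4\sqrt{\{\log(ep)+t\}/n}\ \sum_j\|\beta_j\|,$$

*with $C_4$ a sufficiently large constant. Then $d^2(\widehat\Theta,\mathcal T)\le Cs\{\log(ep)+t\}/n$ with probability at least $1-Ct^{-2}$.*

For a Gaussian background the pilot need not be near the truth. When $r=1$, for example, it suffices to know one variable whose correlation with $U$ is bounded away from zero.

## 5. Examples

### 5.1. Families of mixtures

Let $\bar\mu_k=\Psi^{-1/2}(\mu_k-\mathbb EU)$ and $\bar\Sigma_k=\Psi^{-1/2}\Sigma_k\Psi^{-1/2}$. For $h>0$, let $\mathcal F_h$ consist of the mixtures with $r\le1/h$, $\|\mathbb EU\|\le1/h$, $h\mathbf I\preceq\Psi\preceq\mathbf I/h$, $\pi_k\ge h$ and $\bar\Sigma_k\succeq h\mathbf I$, such that

$$\min_{k\ne l}\big(\|\bar\mu_k-\bar\mu_l\|+\|\bar\Sigma_k-\bar\Sigma_l\|_F\big)\ge h,\qquad\min_{\|b\|=1}\max_{k,l}\big(|b^T(\bar\mu_k-\bar\mu_l)|+\|(\bar\Sigma_k-\bar\Sigma_l)b\|\big)\ge h.$$

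This family is compact, and any compact family of regular mixtures lies in some $\mathcal F_h$.

It also contains its factors. If a mixture splits into two independent blocks, uniqueness of the mixture representation (Lemma A.1(a)) shows that its components are exactly the products of the components of the blocks. The first displayed condition passes to a block by fixing the component of the other block, and the second by taking $b$ inside the block. The remaining conditions pass directly. Hence $\mathcal F_h$ satisfies Assumption 1.

### 5.2. Backgrounds

**Proposition 5.1.** *Under Assumptions 1 and 2, Assumption 3 holds with $\eta$ depending only on $(\mathcal F,\kappa)$ in each of the following cases.*

*(a) $W$ consists of a Gaussian subvector with any covariance, and of any number of further coordinates that are independent of each other and of that subvector, are bounded by $\kappa$, and have variance at least $1/\kappa$.*

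*(b) $W$ is log-concave, with arbitrary dependence, and no member of $\mathcal F$ is log-concave.*

*It also holds, with some $\eta>0$, in the following case.*

*(c) The law of $X$ is fixed, $\bar s=p$, and $r$ is the largest rank for which (2.1)–(2.2) hold with a regular mixture.*

Case (a) includes Gaussian mixtures with unequal covariances, possibly accompanied by binary or ordinal noise variables. Case (b) covers a nonparametric class of backgrounds whenever the members of $\mathcal F$ are multimodal. Case (c) shows that in fixed dimension Assumption 3 asks only that $U$ capture the whole mixture structure.

## 6. Summary

The reduced-rank Gaussian mixture model can be estimated, and its informative variables selected, at the optimal high-dimensional rates without modeling the background. There are three limitations. The constants come from compactness and are not explicit, so growing $K$ or $r$ and merging components are not covered. The searches in Section 3 and in (2.4) are combinatorial, and Theorem 4.4 avoids them only when a pilot is available. The study is theoretical, and the numerical behavior of the method remains to be examined.

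## Appendix A: Technical Proofs

In the upper bounds, $n$ denotes the size of one part of the sample, which changes only constants. The constant $c_0$ is chosen last and as small as required.

We use two standard concentration bounds. First, let $F\in\mathbb R^m$ have $\mathbb EFF^T=\mathbf I$ and bounded sub-Gaussian norm. If $m+u\le n$, then by [18, Theorem 5.39 and Remark 5.40],

$$\mathbb P\Big(\|\mathbb E_nFF^T-\mathbf I\|>C\sqrt{(m+u)/n}\Big)\le2e^{-u}. \tag{A.1}$$

Second, for $1\le m\le p$, with probability at least $1-e^{-u}$,

$$\sup_{\|v\|\le1+\kappa^2,\ \|v\|_0\le m}|\widehat\varphi(v)-\varphi_X(v)|\le C\sqrt{\{H(m)+u\}/n}. \tag{A.2}$$

Indeed, symmetrization and contraction, applied to $\cos-1$ and $\sin$, bound the mean of the supremum by $C\,\mathbb E\max_{|J|\le m}\|(n^{-1}\sum_i\varepsilon_ix_i)_J\|$, where the $\varepsilon_i$ are random signs. A net argument bounds this by $C\sqrt{H(m)/n}$. The bounded differences inequality then gives (A.2).

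### A.1. Population results

Part (b) of the first lemma is a first-order identifiability bound of the kind studied in [11].

**Lemma A.1.** *(a) Let $q_k$ be distinct real polynomials on $\mathbb R^r$ vanishing at $0$, and let $w_k$ be real polynomials. If $\sum_kw_ke^{q_k}\equiv0$, then all $w_k$ vanish.*

*(b) For $\theta,\theta'\in\mathcal F$ of equal dimension, $\sup_{\|x\|\le1}|\varphi_\theta(x)-\varphi_{\theta'}(x)|\ge c\,d_0(\theta,\theta')$. Here $d_0$ is the Euclidean distance minimized over relabelings, and equals $1$ if the numbers of components differ.*

*Proof.* (a) Discard the zero $w_k$ and suppose some terms remain. On a generic line through $0$, the remaining $w_k$ are nonzero and the differences of the $q_k$ are nonconstant. One term then dominates the others at infinity, a contradiction.

(b) Otherwise there are sequences $\theta_m,\theta'_m$ along which the ratio of the supremum to $d_0$ tends to $0$. Pass to convergent subsequences with fixed numbers of components. By analyticity and (a), the two limits agree after relabeling. Along a further subsequence, $(\theta_m-\theta'_m)/\|\theta_m-\theta'_m\|$ tends to a unit vector $(\dot\pi_k,\dot\mu_k,\dot\Sigma_k)_k$. Differentiating in this direction gives

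$$\sum_k\big\{\dot\pi_k+\pi_k(z^T\dot\mu_k+z^T\dot\Sigma_kz/2)\big\}\,e^{z^T\mu_k+z^T\Sigma_kz/2}=0$$

for $z=ix$ with $\|x\|\le1$, and hence for all $z$. By (a) the unit vector is zero, a contradiction. □

If $M_0$ does not vanish on a circle $\gamma$, put

$$R_\gamma(M_0)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\nabla M_0}{M_0}(\gamma(\zeta))\,d\zeta.$$

**Lemma A.2.** *(a) If $\theta$ is regular and $b\in\mathbb R^r\setminus\{0\}$, then $\zeta\mapsto M_\theta(a+\zeta b)$ has a complex zero for some $a\in\mathbb R^r$.*

*(b) There are finite sets $\mathcal G_r$ and $\tau_0>0$ with the following property. Let $U\sim\theta\in\mathcal F$, let the $r\times r$ matrix $L$ have singular values in $[\rho,\kappa^2]$, and put $M_0=M_{L^TU}$. For each unit $b\in\mathbb R^r$, some $\gamma\in\mathcal G_r$ satisfies $\min_\gamma|M_0|\ge\tau_0$ and $|b^TR_\gamma(M_0)|\ge\tau_0$.*

*Proof.* (a) By regularity, choose $a$ such that the numbers $b^T(\mu_k+\Sigma_ka)$ are not all equal. Then

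$$M_\theta(a+\zeta b)=\sum_kw_k\exp\{\zeta\,b^T(\mu_k+\Sigma_ka)+\zeta^2b^T\Sigma_kb/2\}$$

with constants $w_k>0$ and at least two different exponents. This function is entire of order at most two. If it had no zero, Hadamard's theorem would make it the exponential of a polynomial, which can be taken real. This contradicts Lemma A.1(a).

(b) The triples $(\theta,L,b)$ form a compact set, and each $L^TU$ is regular. For a given triple, (a) provides a circle $\gamma(\zeta)=a+\zeta xb$, $x>0$, that encloses a zero of $M_0$ and passes through none. By the argument principle, $xb^TR_\gamma(M_0)$ is the number of enclosed zeros, so it is positive. Both $\min_\gamma|M_0|$ and $|b^TR_\gamma(M_0)|$ stay bounded away from zero near this triple. Take a finite subcover. □

The inequalities survive small changes of the circles, so any sufficiently large and fine grid can serve as $\mathcal G_r$.

For a pilot $V$, put $M=M_{V^TX}$ and $\mathcal G(x)=\{\gamma\in\mathcal G_r:\min_\gamma|M|\ge x\}$. Let $R$ bound $\|a\|+\|b\|$ over $\mathcal G_r$, and write $\bar U=U-\mathbb EU$.

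**Lemma A.3.** *(Exact linearization) There are $\epsilon\in(0,1/2]$ and $\tau>0$ such that the following holds for every admissible $V$. For each $\gamma\in\mathcal G(\tau/2)$ there is $G_\gamma\in\mathbb R^r$ with $\|G_\gamma\|\le C$ and*

$$Y_\gamma=G_\gamma^T\bar U+\xi_\gamma,\qquad\mathbb E(\xi_\gamma\mid W)=0,\qquad\mathbb E(U\xi_\gamma)=0,\qquad\mathbb E\xi_\gamma^{16}\le C.$$

*If $\mathcal G(2\tau)\subset\mathcal G'\subset\mathcal G(\tau/2)$, the matrix $G=(G_\gamma)_{\gamma\in\mathcal G'}$ satisfies $\sigma_r(G)\ge c$.*

*Proof.* Let $L=A^TV$. Then $V^TX=L^TU+V^TW$, so $M=M_0M_1$ with $M_0=M_{L^TU}$ and $M_1=M_{V^TW}$. Also $\|L\|\le\|A\|\le\kappa^2$.

In the first case of (4.1), the identity $V=BL+QV$ gives $\sigma_r(L)\ge1/2$. Since $V^TW=(QV)^TX$, we have $|M_1(z)-1|\le C\epsilon\le1/2$ on $\|z\|\le R$ for small $\epsilon$. In the second case, $M_1$ is the exponential of a quadratic with bounded coefficients. In both cases $\sigma_r(L)\ge\rho$ and $|M_1|\ge c_1>0$ on $\|z\|\le R$. Set $\tau=c_1\tau_0/2$.

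For $\gamma\in\mathcal G(\tau/2)$ we have $|Y_\gamma|\le Ce^{R\|V^TX\|}$. This bounds all moments and justifies Fubini's theorem. By independence and Cauchy's theorem,

$$\mathbb E(Y_\gamma\mid W)=\frac1{2\pi i}\oint\frac{\exp\{\gamma(\zeta)^TV^TW\}}{M_1(\gamma(\zeta))}\,d\zeta=0,\qquad\mathbb E(L^TU\,Y_\gamma)=R_\gamma(M_0).$$

The first claims follow with $G_\gamma=\Psi^{-1}\mathbb E(UY_\gamma)=\Psi^{-1}L^{-T}R_\gamma(M_0)$. The circles supplied by Lemma A.2(b) belong to $\mathcal G(2\tau)$, so $\sigma_r(G)\ge\tau_0/\kappa^3$. □

The next lemma controls the pilot. Its Hessian argument adapts the uniqueness theory of independent subspaces [10]. What is needed in addition is a bound that does not depend on $p$ or $\bar s$.

**Lemma A.4.** *Under Assumptions 1–3, there is $\delta>0$ such that $\omega\in\Omega$ and $\Delta_{3\bar s}(\varphi_X,\omega)\le2\delta$ imply $\|QB'\|\le\epsilon$.*

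*Proof.* Otherwise there is a sequence of models and candidates, with varying $p$ and $\bar s$, such that $\Delta_{3\bar s}(\varphi_X,\omega)\to0$ and $\|QB'\|>\epsilon$. We pass to subsequences freely and suppress the index. Assume that $\theta$, $\theta'$ and $A^TB'$ converge.

Let the columns of $N$ be an orthonormal basis of the kernel of $\lim A^TB'$. If this kernel is nonzero, put

$$B''=B'N,\qquad A''=\Sigma B''(B''^T\Sigma B'')^{-1},$$

and let $\theta''$ be the image of $\lim\theta'$ under $N^T$. Let $v_0$ attain the supremum defining $\Delta_{\bar s}(\varphi_W,\omega'')$ for $\omega''=(B'',A'',\theta'')$. If the kernel is zero, put $v_0=0$.

*Reduction to fixed dimension.* The space $E$ spanned by $B$, $B'$ and $v_0$ has bounded dimension and consists of $3\bar s$-sparse vectors. It is invariant under $P$, $P'=B'A'^T$ and $P''=B''A''^T$. Project $X,A,A',A''$ orthogonally onto $E$, and identify $E$ isometrically with a fixed Euclidean space.

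By Assumption 2, we may assume that all these matrices and $v_0$ converge, and that the projection of $X$ converges in law together with its moment generating function. Keep the same letters for the limits. Then $\Sigma$ is nonsingular, $\Sigma B=A\Psi$ and $QB'\ne0$.

Put $\psi=\log M_X$ on real vectors. By (3.1), the vanishing discrepancy and analyticity,

$$\psi(v)=\psi(Pv)+\psi(Qv)=\psi(P'v)+\psi(Q'v), \tag{A.3}$$

where $\psi(Pv)=\psi_\theta(A^Tv)$, $\psi(P'v)=\psi_{\theta'}(A'^Tv)$ and $\psi_\theta=\log M_\theta$.

*The projections commute.* Differentiating (A.3) twice gives $P^T\nabla^2\psi(v)=\nabla^2\psi(v)P$, and likewise for $P'$. At $v=0$ this shows that $P$ and $P'$ are orthogonal projections for the inner product defined by $\Sigma$. It follows that both commute with $S(v)=\Sigma^{-1}\nabla^2\psi(v)-\mathbf I$. Moreover,

$$S(Bx)=B\Psi^{-1}\{\nabla^2\psi_\theta(x)-\Psi\}A^T.$$

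Suppose $S(Bx)v=0$ for all $x$, and put $b=A^Tv$. Then $\psi_\theta$ is quadratic on every line with direction $b$, so $b=0$ by Lemma A.2(a). The common kernel of the $S(Bx)$ is therefore $\ker P$. Hence $P'$ preserves $\ker P$. Being self-adjoint, it commutes with $P$.

*A mixture factor in the background.* The product $P'Q$ is the $\Sigma$-orthogonal projection onto $\mathrm{span}(B')\cap\ker A^T=\mathrm{span}(B'N)$. It is nonzero because $P'QB'=QB'\ne0$. Thus the kernel above is nonzero and $P'Q=P''$.

For $v\in\mathrm{span}(B')$, (A.3) reads $\psi(v)=\psi(v-P''v)+\psi(P''v)$. So $\theta''$ is a factor of $\theta'$ and belongs to $\mathcal F$. Therefore $\omega''\in\Omega$ along the sequence. With $Q''=\mathbf I-P''$ we have $Q'Q=QQ''$, and (A.3) gives

$$\psi(Qv)=\psi_{\theta''}(A''^Tv)+\psi(QQ''v).$$

Exponentiate, continue analytically to $v=iv_0$, and recall that $\varphi_W(v)=\varphi_X(Qv)$. We obtain $\Delta_{\bar s}(\varphi_W,\omega'')\to0$, contrary to Assumption 3. □

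### A.2. Stochastic bounds

Fix an admissible $V$. The errors $\xi_\gamma$ need not be sub-Gaussian or independent of $X$, so we use their conditional centering instead.

Let $\chi$ denote any of the boundedly many variables $\xi_\gamma$, $\gamma\in\mathcal G(\tau/2)$, or a coordinate of $\bar U$. In Lemma A.5 and the next display, the index $i$ refers to observations. By Markov's inequality for fourth moments, the event

$$\mathcal E=\Big\{\sum_i\big(\chi_i^4+\mathbb E(\chi_i^4\mid W_i)\big)\le Cn\ \text{ for every }\chi\Big\}$$

has probability at least $1-Cn^{-2}$. For $1\le u\le n$, call $a\in\mathbb R^n$ *$u$-flat* if

$$\sum_{i\in I}a_i^2\le C_5\{u+|I|\log(en/|I|)\}\quad\text{for every nonempty }I,$$

where $C_5$ is a sufficiently large constant.

**Lemma A.5.** *(a) If $a$ is a function of $W_1,\dots,W_n$, then*

$$\mathbb P\Big(\Big|\sum_ia_i\chi_i\Big|>C\sqrt{nu},\ a\text{ is }u\text{-flat},\ \mathcal E\Big)\le2e^{-u}.$$

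*(b) Let $F=F(W)\in\mathbb R^m$ be as in (A.1), with $m\le cn$. Put $\widehat\Gamma=\mathbb E_nFF^T$ and fix $\|v\|\le1$. Then $(v^TF_i)_i$ is $u$-flat with probability at least $1-e^{-u}$, and $(v^T\widehat\Gamma^{-1}F_i)_i$ is $u$-flat with probability at least $1-e^{-u}-2e^{-cn}$.*

*Proof.* (a) Let $I$ index the $\lceil u\rceil$ largest $|a_i|$. Under flatness and $\mathcal E$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_Ia_i\chi_i\Big)^2\le Cu\log(en/u)\cdot\sqrt{un}\le Cun.$$

For $j>u$, the $j$-th largest $a_i^2$ is at most $2C_5\log(en/j)$, so $\sum_{I^c}a_i^4\le Cn$. Hence

$$T:=\sum_{I^c}a_i^2\{\chi_i^2+\mathbb E(\chi_i^2\mid W_i)\}\le Cn.$$

We finish with the self-normalized bound of [3]. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and the identity $\mathbb E(\chi_i\mid W_i)=0$ give, for every real $y$,

$$\mathbb E\exp\Big(y\sum_{I^c}a_i\chi_i-y^2T/2\Big)\le1.$$

Apply Markov's inequality with $y=\pm\sqrt{u/n}$.

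(b) For fixed $I$ we have $\mathbb E\exp\{\sum_I(v^TF_i)^2/C\}\le2^{|I|}$. The flatness inequality for this $I$ therefore fails with probability at most

$$e^{-u}\,2^{|I|}(en/|I|)^{-3|I|}. \tag{A.4}$$

These bounds sum to at most $e^{-u}$, which proves the first claim.

For the second, let $\mathbf F_I$ have rows $F_i^T$, $i\in I$, and put $\widehat\Gamma_{-I}=\widehat\Gamma-\mathbf F_I^T\mathbf F_I/n$. When this matrix is invertible,

$$\mathbf F_I\widehat\Gamma^{-1}=\big(\mathbf I+n^{-1}\mathbf F_I\widehat\Gamma_{-I}^{-1}\mathbf F_I^T\big)^{-1}\mathbf F_I\widehat\Gamma_{-I}^{-1},$$

so $\|\mathbf F_I\widehat\Gamma^{-1}v\|\le\|\mathbf F_I\widehat\Gamma_{-I}^{-1}v\|$.

For $|I|\le n/2$, (A.1) gives $\widehat\Gamma_{-I}\succeq\mathbf I/4$ except with probability $2e^{-c_2n}$. Choose $c_3\le1/2$ such that at most $e^{c_2n/2}$ sets have size at most $c_3n$. Since $\widehat\Gamma_{-I}$ is independent of $\mathbf F_I$, (A.4) applies conditionally to each such set, after multiplying the constant by $16$. Take a union bound. Larger sets are unions of boundedly many such sets, which costs another constant factor in $C_5$. □

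For $J\subset\{1,\dots,p\}$, let $\mathcal L_J$ be the span of $1$ and the coordinates of $X$ in $J$. Let $\mathcal W_J$ be the span of $1$ and the coordinates of $W$ in $J$. By Assumption 2, every affine function $f$ of $X$ has sub-Gaussian norm at most $C\|f\|_{L^2}$, and its slope has norm at most $\sqrt\kappa\,\|f\|_{L^2}$. Each $f\in\mathcal L_J$ has an orthogonal decomposition

$$f=a^T\bar U+w,\qquad w\in\mathcal W_J. \tag{A.5}$$

If $J\supset\mathcal A$, all such sums lie in $\mathcal L_J$.

**Lemma A.6.** *Fix a constant $\nu\in(0,1/2]$. If $H(\bar s)\le c_0n$ and $1\le t\le c_0n$, the following hold with probability at least $1-Ct^{-2}$. We have $\mathcal G(2\tau)\subset\widehat{\mathcal G}\subset\mathcal G(\tau/2)$, and for all $\gamma\in\widehat{\mathcal G}$, $1\le|J|\le2\bar s$ and $f\in\mathcal L_J$,*

$$\big|\|f\|_n^2-\|f\|_{L^2}^2\big|\le\nu\|f\|_{L^2}^2, \tag{A.6}$$

$$\|\widehat Y_\gamma-Y_\gamma\|_n\le C\sqrt{t/n}, \tag{A.7}$$

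$$|\langle\xi_\gamma,f\rangle_n|\le C\sqrt{\{H(|J|)+t\}/n}\ \|f\|_{L^2}. \tag{A.8}$$

*For $J=\mathcal A$, the term $H(|J|)$ may be replaced by $s$.*

*Proof.* Inequality (A.6) follows from (A.1) and a union bound, since $\binom pm\le e^{H(m)}$.

For $\|z\|\le R+1$ we have $\mathbb E|\widehat M(z)-M(z)|^4\le Cn^{-2}$. The mean value property of holomorphic functions gives

$$\sup_{\|z\|\le R}|\widehat M-M|^4\le C\int_{\|z\|\le R+1}|\widehat M-M|^4.$$

Thus $\sup_{\|z\|\le R}|\widehat M-M|\le\sqrt{t/n}\le\tau/2$ with probability at least $1-Ct^{-2}$. This gives the inclusions and the bound $|\widehat Y_\gamma-Y_\gamma|\le C\sqrt{t/n}\,e^{R\|V^TX\|}$. Since $\mathbb E_ne^{2R\|V^TX\|}\le C$ with probability at least $1-Cn^{-2}$, (A.7) follows.

We prove (A.8) for all $\gamma$ in the deterministic set $\mathcal G(\tau/2)$, using (A.5). The vector $\bar U\xi_\gamma$ is centered with bounded fourth moment, so $\|\mathbb E_n\bar U\xi_\gamma\|\le\sqrt{t/n}$ with probability at least $1-Ct^{-2}$.

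The unit sphere of $\mathcal W_J$ has a $1/2$-net of size at most $5^{|J|+1}$. At each net point, apply Lemma A.5(a) and the first claim of Lemma A.5(b) with $u=t+CH(|J|)\le n$. On $\mathcal E$, the failure probabilities sum over all nets and all $J$ to at most $Ce^{-t}$. For the single set $\mathcal A$, the choice $u=t+Cs$ suffices. □

From now on, $G$ has columns indexed by $\widehat{\mathcal G}$. We put $f^*=G^T\bar U$ and $\beta^*=BG$, so that $\beta^*$ is the slope of $f^*$ and has row support $\mathcal A$. The fitted function in (2.4) is $\widehat f$.

### A.3. Proofs of the main results

**Proof for Theorem 4.1.**

*The pilot.* The vectors $v$ and $Q'v$ in $\Delta_{3\bar s}$ have at most $4\bar s$ nonzero entries and norm at most $1+\kappa^2$. By (A.2), with probability at least $1-e^{-cn}$,

$$\sup_{\omega\in\Omega}|\Delta_{3\bar s}(\widehat\varphi,\omega)-\Delta_{3\bar s}(\varphi_X,\omega)|\le\delta.$$

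The true triple is then accepted, so $\hat r\ge r$. Every accepted candidate has $\|QB'\|\le\epsilon<1$ by Lemma A.4. Then $PB'$ is injective, so $r'\le r$. Hence $\hat r=r$ and $V$ is admissible. Condition on the first part, and work on the event of Lemma A.6.

*The regression.* Let $\hat s=\|\widehat\beta\|_0$. Comparing $\widehat f$ with $f^*$ in (2.4) gives

$$\|\widehat f-f^*\|_n^2\le2\langle\widehat Y-f^*,\widehat f-f^*\rangle_n+C_1\{H(s)-H(\hat s)\}/n.$$

By (A.6)–(A.8), subadditivity of $H$ and the arithmetic–geometric mean inequality,

$$\tfrac14\|\widehat f-f^*\|_{L^2}^2\le C'\{H(s)+H(\hat s)+t\}/n+C_1\{H(s)-H(\hat s)\}/n,$$

where $C'$ does not depend on $C_1$. Taking $C_1\ge C'$ yields $\|\widehat\beta-\beta^*\|_F^2\le C\{H(s)+t\}/n$.

*The subspace.* Since $\beta^*$ has rank $r$, the Eckart–Young theorem gives $\|(\mathbf I-\widehat B\widehat B^T)\widehat\beta\|_F\le\|\widehat\beta-\beta^*\|_F$. Therefore

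$$\sigma_r(G)\,\|(\mathbf I-\widehat B\widehat B^T)B\|_F\le2\|\widehat\beta-\beta^*\|_F.$$

For some orthogonal $O$, it follows that

$$\|\widehat B-BO\|_F\le\sqrt2\,\|(\mathbf I-\widehat B\widehat B^T)B\|_F\le C\|\widehat\beta-\beta^*\|_F.$$

*The mixture.* Condition on the first two parts, and apply (A.2) to the $r$-dimensional vector $\widehat B^TX$. Since $\varphi_X$ is Lipschitz, with probability at least $1-e^{-t}$,

$$\sup_{\|x\|\le1}|\widehat\varphi(\widehat Bx)-\varphi_{O^TU}(x)|\le C\|\widehat B-BO\|_F+C\sqrt{t/n}.$$

The law of $O^TU$ belongs to $\mathcal F$. The definition of $\widehat\theta$ and Lemma A.1(b) now give

$$d(\widehat\Theta,\mathcal T)\le C\|\widehat\beta-\beta^*\|_F+C\sqrt{t/n}. \tag{A.9}$$

This proves the stated bound. For small $c_0$ it is less than $1$, which forces $\widehat K=K$. The loss is bounded and the estimator does not depend on $t$, so integration over $t$ gives the bound in expectation. □

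**Proof for Corollary 4.1.**

Choose the true representative nearest to $\widehat\Theta$, and write $d$ for its distance. We may assume $d>0$. For a new observation, $\widetilde W=(\widehat B-B)^TW/d$ is independent of $U$ and has bounded sub-Gaussian norm.

Let $q_{kl}(U)$ be the true log posterior odds of $k$ against $l$. It is a quadratic whose coefficients are Lipschitz in $\theta$. Its plug-in estimate therefore has error at most

$$T=Cd\,(1+\|U\|^2)(1+\|\widetilde W\|^2).$$

Posterior probabilities are Lipschitz in the log odds and $\mathbb ET^2\le Cd^2$, which gives the first claim.

The excess misclustering probability is at most $\sum_{k\ne l}\mathbb E[T\,1\{|q_{kl}(U)|\le T\}]$. With equal covariances, $q_{kl}$ is affine with slope bounded below. Bound the volume of a slab within each shell $j-1\le\|U\|<j$, and use the Gaussian decay of the density. This gives, for all $x>0$,

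$$\mathbb E\big[(1+\|U\|^2)\,1\{|q_{kl}(U)|\le x(1+\|U\|^2)\}\big]\le Cx.$$

Conditioning on $\widetilde W$ bounds the excess by $Cd^2$. □

**Proof for Theorem 4.2.**

First take $t=\lambda_n/C_2$. Then $t\ge\log(ep)$, and $t\le n/(C_2C_3)\le c_0n$ for large $C_3$, because $\|B_j\|\le1$. Work on the pilot event and the event of Lemma A.6.

Let $\Pi_J$ and $\Pi_J^W$ denote least squares projection onto $\mathcal L_J$ and $\mathcal W_J$. Let $\ell_j(f)$ be the coefficient of the $j$-th variable in an affine function $f$ of $X$.

*Coordinatewise errors.* Fix $j$ and put $J=\mathcal A\cup\{j\}$. By (A.5) and the normal equations,

$$\Pi_J\xi_\gamma=\hat a^T\bar U+\Pi_J^W(\xi_\gamma-\hat a^T\bar U)$$

for some $\hat a\in\mathbb R^r$. By (A.6) and (A.8), $\|\hat a\|\le C\|\Pi_J\xi_\gamma\|_{L^2}\le C\sqrt{c_0}$.

Let $F$ be an orthonormal basis of $\mathcal W_J$. There is a deterministic $v$ with $\|v\|\le\sqrt\kappa$ and $\ell_j(x^TF)=v^Tx$. Consequently,

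$$\ell_j(\Pi_J^W\chi)=n^{-1}\sum_i(v^T\widehat\Gamma^{-1}F_i)\,\chi_i.$$

By Lemma A.5 with $u=2t$, this is at most $C\sqrt{t/n}$ in absolute value for all $j$ and $\chi$. The additional failure probability is at most $Cp(e^{-2t}+e^{-cn})\le Ct^{-2}$. Since $\ell_j(\hat a^T\bar U)=B_j\hat a$, (A.6) and (A.7) give

$$\|\ell_j(\Pi_J\widehat Y)-\beta_j^*\|\le C\sqrt{c_0}\,\|B_j\|+C\sqrt{t/n}. \tag{A.10}$$

Let $f^o=\Pi_{\mathcal A}\widehat Y$ be the oracle fit, with slope $\beta^o$, and put $\sigma=\sigma_r(G)$. For small $c_0$ and large $C_3$, (A.10) yields

$$\|\beta_j^o-\beta_j^*\|\le\frac{\sigma\|B_j\|}{4\sqrt r}\quad\text{and}\quad\|\beta_j^o\|\ge\frac{\sigma\|B_j\|}2,\qquad j\in\mathcal A. \tag{A.11}$$

For $j\notin\mathcal A$, with $X_j$ the $j$-th variable, the partial regression formula and (A.10) yield

$$\|\langle X_j,\widehat Y-f^o\rangle_n\|=\|\ell_j(\Pi_J\widehat Y)\|\,\|X_j-\Pi_{\mathcal A}X_j\|_n^2\le C\sqrt{t/n}. \tag{A.12}$$

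*The minimizer is the oracle fit.* Suppose $\widehat\beta$ has $m_+$ nonzero rows outside $\mathcal A$ and $m_-$ zero rows in $\mathcal A$. Put $D=\widehat\beta-\beta^o$. The residual $\widehat Y-f^o$ is empirically orthogonal to $\mathcal L_{\mathcal A}$. Comparing objective values, and using (A.6) and (A.12), we get

$$0\ge\frac{\|D\|_F^2}{2\kappa}-C\sqrt{\frac{m_+t}n}\,\|D\|_F+\frac{\lambda_n(m_+-m_-)}n\ge\frac{\|D\|_F^2}{4\kappa}+\frac{(\lambda_n-C't)m_+-\lambda_nm_-}n.$$

By (A.11), $\|D\|_F^2\ge m_-\sigma^2C_3\lambda_n/(4n)$. If $C_2>C'$ and $\sigma^2C_3>16\kappa$, this forces $m_+=m_-=0$ and $\widehat\beta=\beta^o$.

*The rows of $\widehat B$.* Let $\widehat R$ contain the $r$ leading right singular vectors of $\widehat\beta$. By (A.11), $\|\widehat\beta-\beta^*\|\le\sigma/4$. Hence $\sigma_r(\widehat\beta)\ge3\sigma/4$ and $\sigma_r(G\widehat R)=\sigma_r(\beta^*\widehat R)\ge\sigma/2$. For $j\in\mathcal A$, it follows that $\|\widehat\beta_j\widehat R\|\ge\sigma\|B_j\|/4>0$. Since $\widehat B$ equals $\widehat\beta\widehat R$ times an invertible matrix, $\widehat{\mathcal A}=\mathcal A$.

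Finally, for any $1\le t\le c_0n$, Lemma A.6 with $J=\mathcal A$ gives $\|\beta^o-\beta^*\|_F^2\le C(s+t)/n$. Inequality (A.9) then gives the oracle bound and $\widehat K=K$. □

**Proof for Theorem 4.3.**

Consider $B=(e_1,\dots,e_{r-1},b)$, where $b$ is a unit vector supported on $\{r,\dots,p\}$. The corresponding law $P_b$ has density $\phi_p(x)e^{g(B^Tx)}$. Here $\phi_p$ is the standard Gaussian density, $f_\theta$ is the mixture density, and $g=\log(f_\theta/\phi_r)$. We have $\|\nabla g(u)\|\le C(1+\|u\|)$ and $\|\nabla^2g(u)\|\le C(1+\|u\|^2)$.

Expand $g(B'^TX)$ around $U=B^TX$ under $P_b$. The linear term has mean $\mathbb E\{\nabla g(U)^T(B'^TB-\mathbf I)U\}$, and $\|B'^TB-\mathbf I\|=\|b-b'\|^2/2$. The remainder has mean absolute value at most $C\|b-b'\|^2$. Thus

$$\mathrm{KL}(P_b^{\otimes n},P_{b'}^{\otimes n})\le Cn\|b-b'\|^2.$$

We use Birgé's form of Fano's lemma [15, Corollary 2.18]. If $N\ge2$ laws have pairwise divergences at most $(\log N)/2$, every test among them errs under one of them with probability at least $1/(2e+1)>1/10$.

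(a) The Varshamov–Gilbert bounds [15, Lemmas 4.7 and 4.10] provide $N\ge2$ unit vectors $w$ supported on $\{r+1,\dots,p\}$, each with at most $s-r$ nonzero entries and with mutual distances at least $c$, such that

$$\log N\ge c(s-r)\log\frac{e(p-r)}{s-r}\ge c'H(s).$$

Take $b=\sqrt{1-\alpha^2}\,e_r+\alpha w$, where $\alpha^2$ is a small multiple of $\min\{1,H(s)/n\}$. Since $B'^TB$ is diagonal and positive, $\min_O\|B-B'O\|_F=\|b-b'\|\ge c\alpha$. The testing bound proves (a).

(b) Let $w_0$ be the unit vector with equal positive entries on $\{r,\dots,s-1\}$. Take $b=\sqrt{1-\alpha^2}\,w_0+\alpha e_j$ for $s\le j\le p$, with $\alpha^2=c\log p/n$ and $c$ small. Each $B$ has exactly $s$ nonzero rows, all of norm at least $\alpha$. There are $p-s+1\ge\sqrt p$ different supports, so the testing bound applies. □

**Proof for Theorem 4.4.**

Use Lemma A.6 with $\bar s=s$. Write $\lambda$ for the penalty level and $\widehat\Sigma$ for the sample covariance. Inequalities (A.6)–(A.8) with $|J|=1$ give

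$$\max_j\|\langle X_j-\mathbb E_nX_j,\widehat Y-f^*\rangle_n\|\le\lambda/4$$

for large $C_4$. Eliminating the intercept and comparing objective values, we find that $D=\widehat\beta-\beta^*$ satisfies

$$\mathrm{tr}(D^T\widehat\Sigma D)\le\frac{3\lambda}2\sum_{j\in\mathcal A}\|D_j\|-\frac\lambda2\sum_{j\notin\mathcal A}\|D_j\|.$$

In particular, $\sum_j\|D_j\|\le4\sqrt s\,\|D\|_F$.

By (A.6), $|v^T(\widehat\Sigma-\Sigma)v|\le\nu\kappa\|v\|^2$ for all $2s$-sparse $v$. By [13, supplementary Lemma 12], this implies

$$|v^T(\widehat\Sigma-\Sigma)v|\le27\nu\kappa\,(\|v\|^2+\|v\|_1^2/s)\quad\text{for all }v.$$

The squared $\ell_1$ norms of the columns of $D$ sum to at most $(\sum_j\|D_j\|)^2\le16s\|D\|_F^2$. For small $\nu$ we obtain $\mathrm{tr}(D^T\widehat\Sigma D)\ge\|D\|_F^2/(2\kappa)$. Hence $\|D\|_F\le3\kappa\lambda\sqrt s$, and (A.9) completes the proof. □

**Proof for Proposition 5.1.**

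For (a) and (b), suppose that $\Delta_{\bar s}(\varphi_W,\omega)\to0$ along a sequence of models and candidates. Take $v=B'x$ in (3.2). By uniform sub-Gaussianity and analyticity, $B'^TW$ converges in law along a subsequence to some $U'$ with law in $\mathcal F$. In case (b) this is impossible, because linear images and weak limits preserve log-concavity.

In case (a), let $j$ be a bounded coordinate with the largest $\|B'_j\|$. Suppose this norm stays bounded away from zero along a subsequence. The span of $B'$ and $e_j$ consists of $\bar s$-sparse vectors. Pass to limits $(U',w)$ of $(B'^TW,W_j)$ and $\alpha^T$ of $A'_j$. Taking $v=B'x+ye_j$ in (3.2) shows that $w-\alpha^TU'$ is independent of $U'$.

Since $w$ is bounded and every nonzero linear function of $U'$ is unbounded, $\alpha=0$. Then $\mathrm{Var}(W_j)B'_j=\mathrm{Cov}(W_j,B'^TW)\to0$, a contradiction. Thus all loadings on the bounded coordinates tend to zero uniformly. Lindeberg's theorem makes $U'$ Gaussian, which a regular mixture is not.

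In case (c), $\Omega$ is compact and the discrepancy is continuous. If Assumption 3 fails for every $\eta$, the discrepancy vanishes at some $\omega$. By analyticity, $U'=B'^TW$ has law $\theta'$ and is independent of $W'=Q'^TW$. Then $(U,U')$ is a regular mixture of dimension $r+r'$ and a linear function of $X$. Also $X=AU+A'U'+W'$ with $W'$ independent of $(U,U')$. After orthonormalization, this is a representation (2.1)–(2.2) of larger rank, a contradiction. □

## Appendix B: A Counter Example for the Projected Likelihood

Theorem 4.1 of [21] asserts that, when $\lambda_n/\sqrt n\to0$, the criterion

$$l_p(B,\theta)=-\sum_{i=1}^n\log f_\theta(B^Tx_i)+\lambda_n\sum_jw_j\|B_j\|$$

has a local minimizer converging to $\mathcal T$. The following example contradicts this for all $\lambda_n\ge0$ and all finite weights $w_j\ge0$, including data-dependent ones.

Let $p=2$, $r=1$, $K=2$ and $B^*=(1,1)^T/\sqrt2$, and take

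$$X\sim\tfrac12N_2(B^*,\mathbf I)+\tfrac12N_2(-B^*,\mathbf I).$$

The assumptions of [21] hold, as do ours. Write $X=B^*U+B^\perp\varepsilon$, where $B^\perp$ is a unit vector orthogonal to $B^*$ and $\varepsilon\sim N(0,1)$ is independent of $U$. The density $f$ of $U$ satisfies $\log f(u)=-u^2/2+\log\cosh u+\text{const}$.

Parametrize $B=B^*\cos\alpha+B^\perp\sin\alpha$. At the true parameter,

$$\mathbb E\,\partial_\alpha^2\{-\log f_\theta(B^TX)\}=-\mathbb E(\log f)''(U)+\mathbb E\{U(\log f)'(U)\}=-\mathbb E\,\mathrm{sech}^2U<0,$$

where integration by parts gives $\mathbb E\{U(\log f)'(U)\}=-1$.

This second derivative is continuous in $(\alpha,\theta)$ and is locally dominated by a polynomial in $\|X\|$. By the uniform law of large numbers, its sample mean is negative throughout a fixed neighborhood of the truth, with probability tending to one. For $|\alpha|<\pi/4$, the second derivative of the penalty in $\alpha$ equals minus the penalty, so it is nonpositive. Hence $\partial_\alpha^2l_p<0$ throughout that neighborhood.

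The same argument applies at each of the finitely many points of $\mathcal T$. With probability tending to one, a fixed neighborhood of $\mathcal T$ therefore contains no local minimizer.

The cause is that $f_\theta(B^Tx)$ is not a density on $\mathbb R^p$. Its expected negative log Hessian need not be a Fisher information matrix, which is what the proof in [21] assumes.

## References

[1] A. Auddy and M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

[2] M. Azizyan, A. Singh and L. Wasserman, Efficient sparse clustering of high-dimensional non-spherical Gaussian mixtures, arXiv:1406.2206.

[3] B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications, *Annals of Applied Probability*, **18** (2008), 1848-1869.

[4] L. Birgé and P. Massart, Gaussian model selection, *Journal of the European Mathematical Society*, **3** (2001), 203-268.

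[5] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller, In search of non-Gaussian components of a high-dimensional distribution, *Journal of Machine Learning Research*, **7** (2006), 247-282.

[6] Q. D. Bui, Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance, arXiv:2611.36146.

[7] T. T. Cai, J. Ma and L. Zhang, CHIME: clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality, *Annals of Statistics*, **47** (2019), 1234-1267.

[8] A. Chen and P. J. Bickel, Consistent independent component analysis and prewhitening, *IEEE Transactions on Signal Processing*, **53** (2005), 3625-3632.

[9] L. Feng and D. Zhuang, Semiparametric elliptical mixture clustering for high-dimensional data, arXiv:2605.08995.

[10] H. W. Gutch and F. J. Theis, Uniqueness of linear factorizations into independent subspaces, *Journal of Multivariate Analysis*, **112** (2012), 48-62.

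[11] N. Ho and X. Nguyen, On strong identifiability and convergence rates of parameter estimation in finite mixtures, *Electronic Journal of Statistics*, **10** (2016), 271-307.

[12] J. Jin, L. Mackey and V. Syrgkanis, It's hard to be normal: the impact of noise on structure-agnostic estimation, *Advances in Neural Information Processing Systems*, **38** (2025).

[13] P.-L. Loh and M. J. Wainwright, High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity, *Annals of Statistics*, **40** (2012), 1637-1664.

[14] L. Mackey, V. Syrgkanis and I. Zadik, Orthogonal machine learning: power and limitations, *International Conference on Machine Learning*, 2018.

[15] P. Massart, *Concentration Inequalities and Model Selection*, Lecture Notes in Mathematics 1896, Springer, 2007.

[16] T. Pham, A. Rinaldo and N. Ho, Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation, arXiv:2612.08610.

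[17] A. Raftery and N. Dean, Variable selection for model-based clustering, *Journal of the American Statistical Association*, **101** (2006), 168-178.

[18] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in *Compressed Sensing*, Cambridge University Press, 2012, 210-268.

[19] N. Verzelen and E. Arias-Castro, Detection and feature selection in sparse mixture models, *Annals of Statistics*, **45** (2017), 1920-1950.

[20] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun and Y. Bi, Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA, arXiv:2611.11852.

[21] L. Yang, J. Wang and S. Ma, Reduced-rank modeling for high-dimensional model-based clustering, *Journal of Computational Mathematics*, **36** (2018), 426-440.

[22] D. Yao, F. Xie and Y. Xu, Bayesian sparse Gaussian mixture model in high dimensions, arXiv:2207.10301.

[23] M. Yuan and Y. Lin, Model selection and estimation in regression with grouped variables, *Journal of the Royal Statistical Society, Series B*, **68** (2006), 49-67.

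[24] L. Zhang, B. Wang, L. Wang, W. Zhou and H. Zou, A latent semiparametric mixture model for robust heterogeneity learning in high dimensions, arXiv:2611.15827.
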